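# The Price of an Unknown Gabor Kernel: Exact Order for Every Bank, and the Sharp Constants 2 and 4

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential two-sample test that hedges over $K$ kernels pays for its uncertainty in samples. Sreedhar & Li (2026) use a bank of Gabor kernels to argue that a $\log K$ price is unavoidable, and leave its constant open. We determine the order of this price for every Gabor bank on the real line, finite or infinite, with no assumption on the two distributions. Suppose the best MMD in the bank is at least a known $\Delta\le 1/4$ and the level is $\alpha\le 1/4$. The minimax expected stopping time is then of order $\log(N/\alpha)/\Delta^2$, where $N$ is the largest number of bands separated by more than the widest of them. For constant-Q banks $N$ is bounded, so the $\log K$ price disappears, although every fixed-prior mixture of the usual single-kernel bettors still pays it. As $N\to\infty$ and $\alpha,\Delta\to0$, the leading constant lies between 2 and 4. It is 4 for octave-spaced bands. When $\log(1/\alpha)=o(\log K)$, it is 2 for separated bands of equal width whose centres form an arithmetic progression, or any set with a small sumset. The test attaining 2 bets on *pairs* of frequencies, under a prior learned from a short pilot sample.

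## 1. Introduction

An anytime-valid two-sample test may reject equality of two distributions at any moment, while keeping its total false-alarm probability below $\alpha$. Shekhar & Ramdas (2024) build such a test by betting on the maximum mean discrepancy (MMD) of one kernel. Sreedhar & Li (2026) average these bettors over $K$ kernels and state a stopping-time bound of order $\log(K/\alpha)/\Delta^2$, where $\Delta$ is the best MMD in the family.

Their lower bound uses Gabor bandpass kernels at octave-spaced frequencies. The widths are either fixed or proportional to the frequency ("constant-Q"). They list sharper constants as an open direction. We ask which Gabor banks force a $\log K$ price, and with what constant.

**Resolution and arithmetic.** The order of the price depends on how many bands can be told apart at one scale. The constant depends on the additive structure of the frequencies. With weak signals and many bands, the centres $2,4,8,\dots,2^K$ need twice as many samples as the centres $1,2,3,\dots,K$.

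The hard part is the upper bound for progressions. If the phase $\omega X$ is uniform, then $\sin(\omega X)$ has variance $1/2$, which suggests the constant 2. But the distributions are arbitrary. They can sit on the peaks and troughs of many tones at once, doubling the variance, so a Bonferroni correction gives only 4. We show that on a progression such distributions do not increase the leading cost.

**Contributions.** Throughout, $\alpha,\Delta\le1/4$, and tests may be randomized and may depend on $\Delta$.

- **Exact order** (Theorems 3.1, 4.2). Every Gabor bank on $\mathbb R$ has minimax expected stopping time $\Theta(\log(N/\alpha)/\Delta^2)$, with absolute constants. Here $N$ is the resolution number of Definition 2.1.
- **Sharp constants** (Theorem 3.5, Corollary 4.3). As $N\to\infty$ and $\alpha,\Delta\to0$, the constant lies in $[2,4]$ and equals 4 under octave spacing. It equals 2 for $K$ separated bands of equal width whose centres have a sumset of size $K^{1+o(1)}$, provided $\alpha=K^{-o(1)}$.
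- **A pair-betting inequality** (Lemma 3.2). A positive semidefinite coupling of two bets lets the analysis collect evidence from all frequencies, where the usual mixture bound keeps one term.
- **A limit of fixed priors** (Proposition 4.4). On constant-Q banks, the mixture of Sreedhar & Li is slower than the optimum by an unbounded factor, whatever the prior.

## 2. Preliminaries

**Two-sample testing setup.** We observe i.i.d. pairs $(X_t,Y_t)\sim P\otimes Q$, with $P,Q$ arbitrary laws on $\mathbb R$. A level-$\alpha$ test is a possibly randomized stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$ whenever $P=Q$. We write $M[f]=\int f\,dM$. The letters $c,C$ denote positive absolute constants.

**Gabor banks.** A bank $\mathcal K$ is a nonempty set of bands $(\omega,\rho)\in[0,\infty)^2\setminus\{(0,0)\}$. The band with centre $\omega$ and width $\rho$ has kernel
$$k_{\omega,\rho}(x,y)=\cos(\omega(x-y))\,e^{-\rho^2(x-y)^2/2}.$$
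Let $\varphi(\omega)=\int e^{i\omega x}\,d(P-Q)$ and $\xi\sim\mathcal N(0,\rho^2)$. The Fourier formula for MMD and Jensen's inequality give
$$\mathrm{MMD}_{\omega,\rho}=\big(\mathbb E|\varphi(\omega+\xi)|^2\big)^{1/2}\ \ge\ \Big|\int \sin(\omega x)\,e^{-\rho^2x^2/2}\,d(P-Q)\Big|.\tag{1}$$
A bank is *octave-spaced* if its centres are positive and any two distinct centres have ratio at least 2.

**Definition 2.1 (Resolution number).** A finite set of bands is *resolved* if any two of its centres differ by more than the largest width in the set. The resolution number $N=N(\mathcal K)$ is the supremum of the sizes of resolved subsets of $\mathcal K$.

**Labelled stream.** As in Lhéritier & Cazals (2018), toss fair signs $\epsilon_i$. Let $U_i$ be the next unused $X$ if $\epsilon_i=1$, and the next unused $Y$ otherwise. The pairs $(U_i,\epsilon_i)$ are i.i.d., and
$$\mathbb E[\epsilon f(U)]=\tfrac12(P[f]-Q[f]).$$
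Under the null, $\epsilon_i$ is independent of $U_i$. Producing $n$ labelled points takes $(n+|\sum_{i\le n}\epsilon_i|)/2$ original pairs. For a stopping time $n$, Wald's second identity bounds the expected number of pairs by $(\mathbb En+\sqrt{\mathbb En})/2$.

**Goal.** Put $L=\log(N/\alpha)$. We study
$$T^*(\mathcal K,\Delta,\alpha)=\inf_{\tau\text{ of level }\alpha}\ \sup\Big\{\mathbb E_{P,Q}\,\tau:\ \sup_{k\in\mathcal K}\mathrm{MMD}_k(P,Q)\ge\Delta\Big\}.$$

## 3. Anytime-Valid Tests for Gabor Banks

### 3.1. Stopping-time bound for every bank

**Theorem 3.1 (Resolution bound).** *Every Gabor bank with $N<\infty$ satisfies*
$$T^*\le\frac{4L+C\sqrt L}{\Delta^2}.$$
*The same bound holds for any $K$ kernels with $k(x,x)\le1$, with $K$ in place of $N$.*

The test monitors the largest empirical MMD in the bank. On any data set, the Gram matrices of the bank can be approximated to accuracy $\delta$ by $O(N\delta^{-6})$ of them, and chaining controls the remainder. The proof is in Appendix A.1.

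### 3.2. Betting on pairs of frequencies

The improvement from 4 to 2 rests on the following inequality.

**Lemma 3.2 (Pair inequality).** *Let $B$ be a finite set, and let $V_1,\dots,V_n$ be i.i.d. vectors in $[-b,b]^B$ with mean $m$, where $b\le1$. Define*
$$F=\log\sum_{a,a'\in B}\exp\sum_{i=1}^n\Big[V_i(a)+V_i(a')-\tfrac12\big(V_i(a)-V_i(a')\big)^2\Big].$$
*Then $\operatorname{Var}F\le Cnb^2$, and*
$$\mathbb EF\ \ge\ 2\log\sum_{a\in B}e^{n(m(a)-m(a)^2)}-Cnb^3 .$$

The covariance of $V_i$ does not appear in this bound. The summands form a positive semidefinite matrix, and this makes the fluctuations repay the quadratic penalty (Appendix A.2).

**Setup.** Let $\Omega\subset\mathbb R$ have $K$ elements and doubling constant $\sigma=|\Omega+\Omega|/K$. A progression has $\sigma<2$. Fix $\beta\in(0,1/4]$, put $\eta=\beta^2/5$, and choose an even $q$ with $(1+4\beta)\cos(\pi/q)>1+3\beta$.

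An element $a=(\omega,r)$ of the group $G=\mathbb R\times\mathbb Z_q$ indexes the tone $c_a(x)=\cos(\omega x+2\pi r/q)$. Thus $2c_ac_{a'}=c_{a+a'}+c_{a-a'}$. Set
$$A_0=\Omega\times\mathbb Z_q,\qquad A=A_0-A_0,\qquad B=A_0+A-A,$$
$$\ell=\log|A|,\qquad n=\Big\lceil\frac{4(1+4\beta)^2\log K}{\Delta^2}\Big\rceil,\qquad s=\beta\sqrt{\ell/n}.$$
Let $p(a)=|\{(y,y')\in A^2:y-y'=a\}|/|A|$. For a probability vector $\nu$ on $A-A$, write $\hat\nu=\sum_a\nu(a)c_a$. Let $\mathcal V$ be the set of even $\nu$ with $\hat\nu\ge0$ on $\mathbb R$. It is compact and convex, and contains $\delta_0$.

**Definition 3.3 (Pair mixture).** Let $\widehat M$ be the empirical law of $n_0=\lceil\log K/\Delta\rceil$ pilot points from the labelled stream. Let $\nu$ be the unique minimizer over $\mathcal V$ of the strictly convex function
$$ns^2\,\widehat M\big[(\hat\nu+\eta)^{-1}\big]+\sum_a\nu(a)\log\frac{\nu(a)}{p(a)}.\tag{2}$$
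Put $w=s/(\hat\nu+\eta)$ and $h(a)=\exp(n\widehat M[w^2c_a])$. On $n$ fresh labelled points, define
$$W_n=\frac1Z\sum_{a,a'\in B}h(a+a')\,h(a-a')\prod_{i=1}^n\Big(1+\epsilon_i\,w(U_i)\,(c_a+c_{a'})(U_i)\Big),$$
where $Z$ makes the initial wealth equal to 1.

**Proposition 3.4 (Pure tones).** *Fix $\beta$, and let $K\to\infty$ and $\Delta\to0$ with $\log\sigma=o(\log K)$. The test that rejects when $W_n\ge K^{\beta^2}$ eventually has level at most $K^{-\beta^2}$. Its power tends to 1, uniformly over $\Omega$ and over $(P,Q)$ with $\max_{\omega\in\Omega}|\varphi(\omega)|\ge\Delta$.*

Two facts drive the proof in Appendix A.3. The program (2) chooses $w$ so that a weighted average of bets at shifted frequencies reproduces the true tone exactly. Small doubling makes $Z$ nearly factor into a sum over $a+a'$ and a sum over $a-a'$.

### 3.3. Stopping-time bound under small doubling

**Theorem 3.5 (Constant 2).** *Consider banks of $K$ bands with a common width $\rho\ge0$, whose centres have doubling constant $\sigma$. If $K\to\infty$, $\Delta\to0$ and $\log(\sigma/\alpha)=o(\log K)$, then*
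$$T^*\le(2+o(1))\,\frac{\log K}{\Delta^2}.$$

No relation between the rates of $K$ and $\Delta$ is required. Appendix A.4 reduces bands to tones by random frequency shifts.

## 4. Lower Bounds

### 4.1. Construction

For a law $M$ and an $M$-centred function $\theta$ with $|\theta|\le\gamma\le1/2$, consider the alternative
$$P=(1+\theta)M,\qquad Q=(1-\theta)M.\tag{3}$$
Under (3), the log-likelihood ratio of one pair against $M\otimes M$ has mean at most $(1+\gamma^2)M[\theta^2]$ and variance at most $8M[\theta^2]$. Indeed, for $|u|\le1/2$,
$$(1+u)\log(1+u)+(1-u)\log(1-u)\le u^2+u^4,\qquad|\log(1+u)|\le2|u|.$$

**Lemma 4.1 (Nearly orthogonal alternatives).** *Let $\theta_1,\dots,\theta_J$ be as above, with $J\ge N/(5\log N)$. Suppose $M[\theta_j^2]\le v$ and $M[\theta_j\theta_l]\le v/N$ for $j\ne l$. As $N\to\infty$, uniformly in the other parameters, every level-$\alpha$ test satisfies*
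$$\max_j\mathbb E_j\tau\ge\big(1-\sqrt\alpha-o(1)\big)\frac{L}{v(1+\gamma^2)}.$$

### 4.2. Lower bound

**Theorem 4.2.** *Every Gabor bank satisfies $T^*\ge cL/\Delta^2$. In particular, $T^*=\infty$ when $N=\infty$. As $N\to\infty$, uniformly in the bank, $\alpha$ and $\Delta$,*
$$T^*\ge\big(1-\sqrt\alpha-o(1)\big)\frac{\kappa L}{\Delta^2(1+\Delta^2)},$$
*with $\kappa=2$ for all banks and $\kappa=4$ for octave-spaced banks.*

For $\kappa=2$ we perturb a Gaussian by sinusoids. For $\kappa=4$ we use a Cantor-type set on which the sinusoids are close to independent signs. Appendix A.5 proves the lemma and the theorem. Together with Section 3, they give the following.

**Corollary 4.3 (Sharp constants).** *Let $N\to\infty$ and $\alpha,\Delta\to0$.*

1. *For all Gabor banks, $2-o(1)\le\Delta^2T^*/L\le4+o(1)$.*
2. *For octave-spaced banks, $\Delta^2T^*/L\to4$.*
3. *For resolved banks of $K$ equal-width bands with $\log(\sigma/\alpha)=o(\log K)$, $\Delta^2T^*/L\to2$.*

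Hence 4 is also the sharp worst-case constant over all families of $K$ kernels with $k(x,x)\le1$.

### 4.3. Fixed-prior mixtures

Fix $\lambda\ge1$ and consider the constant-Q bank $\omega_j=2^j$, $\rho_j=2^j/\lambda$, $1\le j\le K$. In a resolved subset with top index $j$, all centres except the smallest exceed $2^j/\lambda$. So $N\le\lceil\log_2\lambda\rceil+1$, and $T^*$ is bounded independently of $K$.

The test of Sreedhar & Li stops when $\sum_j\pi_jW^{(j)}_t\ge1/\alpha$, for a fixed prior $\pi$. At each step $W^{(j)}$ is multiplied by $1+\frac{u_t}2(g_t(X_t)-g_t(Y_t))$. The stake $|u_t|\le1$ and the witness $g_t$, from the unit ball of the $j$th RKHS, are predictable.

**Proposition 4.4.** *Fix $\lambda\ge1$ and $\alpha,\Delta\le1/8$, and let $K$ be sufficiently large. For every prior and all such bettors, some alternative with best MMD at least $\Delta$ gives the mixture an expected stopping time of at least $c\log K/\Delta^2$.*

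The proof is in Appendix A.6.

## 5. Examples

In the table $\lambda\ge1$. The last two rows assume $K\to\infty$, $\alpha,\Delta\to0$ and $\alpha=K^{-o(1)}$.

| Bank | $N$ | $\Delta^2T^*$ |
|---|---|---|
| Gaussian kernels, all bandwidths | $1$ | $\Theta(\log(1/\alpha))$ |
| $\omega=2^j$, $\rho=\omega/\lambda$, all $j\ge1$ | $\log_2\lambda+O(1)$ | $\Theta(\log\log(4\lambda)+\log(1/\alpha))$ |
| all $\omega>0$, $\rho=\omega/\lambda$ | $\lceil\lambda\rceil$ | $\Theta(\log(\lambda/\alpha))$ |
| $\omega=2,4,\dots,2^K$, $\rho=1/2$ | $K$ | $(4+o(1))\log K$ |
| $\omega=1,2,\dots,K$, $\rho=1/2$ | $K$ | $(2+o(1))\log K$ |

**Intermediate constants.** Every $\kappa\in[2,4]$ occurs. Join the last bank to $\lceil K^{\kappa/4}\rceil$ bands of the preceding type. The union is at least as hard as either part. Running both tests at level $\alpha/2$ matches the harder part, so $\Delta^2T^*=(\kappa+o(1))\log K$.

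**The bank of Sreedhar & Li.** With fixed width, their $\log K$ order is correct, but the leading constant 1 displayed in their Corollary 3.5 is unattainable. With constant-Q widths, no lower bound of order $\log K/\mathrm{MMD}^2$ holds. Their Lemma 4.1 fails in that case: the $j$th spectral density has height $O(2^{-j})$, so their perturbation of amplitude $\delta$ has matched squared MMD only $O(\delta^22^{-j})$.

## 6. Related Work

**Sequential kernel testing.** The closest work is Sreedhar & Li (2026), which supplies the question and the kernel family. Ramdas (2026) attains optimal asymptotic wealth growth at each fixed pair $(P,Q)$, also using mixtures over kernels. Degenne & Serré (2026) identify the constants governing stopping times and growth rates for general hypotheses. Our concern is the worst-case cost of a growing kernel family, which a growth rate at a fixed alternative does not record.

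**Fixed-$n$ kernel selection.** Controlling a kernel family through the entropy of its Rademacher chaos is due to Ying & Campbell (2009), and was applied to MMD by Sriperumbudur et al. (2009). Their bounds already show that the range of Gaussian bandwidths is free at fixed sample size. Theorem 3.1 uses their method with a new covering bound. Bun et al. (2026) relate identity testing against general function classes to Rademacher complexity, up to a quadratic gap.

**Other related directions.** Sharp constants for random trigonometric polynomials and periodogram maxima are classical under regular sampling (Halász, 1973; Davis & Mikosch, 1999). Here the sampling law is arbitrary and unknown. Lemma 4.1 is the standard truncated second-moment method (Ingster & Suslina, 2003), and the interpolation of signs by lacunary frequencies is classical. Lemma 3.2 is a discrete analogue of the sub-mean inequality for $\log|\Phi|$, with $\Phi$ in the space of entire functions of Bargmann (1961). We know of no earlier use of it in sequential testing.

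## 7. Discussion

The resolution number determines the cost of an unknown Gabor kernel, asymptotically to within a factor of two, and both ends of that range occur. Knowledge of $\Delta$ can be removed by running tests on a geometric grid of values at summable levels. This adds an $O(\log\log(1/\Delta))$ term to $L$.

The pair mixture is an asymptotic construction with order $K^2$ bets on a progression, and we make no claim about its performance at small $K$. We have not determined the constant for progressions when $\log(1/\alpha)$ is comparable to $\log K$. We also do not know whether a mixture of single-frequency bets can attain 2.

## A. Deferred Proofs

We use the Hoeffding, bounded-differences, Efron–Stein, symmetrization and contraction inequalities in their standard forms (Boucheron et al., 2013). We also use two further results.

- **Bonami's inequality** (same reference). A quadratic polynomial $R$ in independent fair signs satisfies $\|R\|_u\le(u-1)\|R\|_2$ for $u\ge2$.
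- **The Plünnecke–Ruzsa inequality** (Tao & Vu, 2006). In an abelian group, $|A_0+A_0|\le\sigma|A_0|$ implies $|iA_0-jA_0|\le\sigma^{i+j}|A_0|$ for all iterated sumsets.

### A.1. Proof of Theorem 3.1

**Covering.** View each kernel as a function of $z=|x-y|$. We claim that for every law $\mu$ on $[0,\infty)$ and $\delta\le1/2$, the bank splits into at most $CN\delta^{-6}$ classes of $L^2(\mu)$-diameter at most $6\delta$.

Choose quantiles $0=r_0<\dots<r_d<r_{d+1}=\infty$, with $d\le\delta^{-2}$, so that each open gap has mass at most $\delta^2$. Give the band $(\omega,\rho)$ three labels:
$$i=\max\{j\le d:\rho r_j\le1/\delta\},\qquad\big\lfloor\delta^{-2}\mu[e^{-\rho^2z^2/2}]\big\rfloor,\qquad\lfloor\omega r_i/\delta\rfloor.$$
The first two labels take $O(\delta^{-2})$ values each. If $i=0$, the third is zero. Bands with a given $i\ge1$ have widths at most $R=1/(\delta r_i)$. A maximal subset of them with centres more than $R$ apart is resolved, so it has at most $N$ members. Their centres therefore lie in $N$ intervals of length $2R$, and the third label takes $O(N\delta^{-2})$ values.

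Now take two bands with equal labels. On $[0,r_i]$ their cosines differ by at most $\delta$. Their envelopes are pointwise ordered and have means within $\delta^2$, so they are within $\delta$ in $L^2(\mu)$. The gap $(r_i,r_{i+1})$ contributes at most $2\delta$. Beyond it, both kernels are at most $e^{-1/(2\delta^2)}\le\delta$ in absolute value. This proves the claim.

**Null tail.** Let $S_k^2=n^{-1}\sum_{i,j\le n}\epsilon_i\epsilon_jk(U_i,U_j)$ and $S=\sup_kS_k$. Under the null, condition on $U_1,\dots,U_n$, and let $\mu$ be the empirical law of the $n^2$ distances $|U_i-U_j|$. Since $\mathbb ES_k\le1$, bounded differences gives
$$\mathbb P(S_k>1+y)\le e^{-y^2/2}.\tag{4}$$
All Gabor kernels equal 1 on the diagonal, so $\|S_k^2-S_{k'}^2\|_2\le\sqrt2\|k-k'\|_{L^2(\mu)}$. By Bonami's and Markov's inequalities,
$$\mathbb P\big(|S_k^2-S_{k'}^2|>4u\|k-k'\|_{L^2(\mu)}\big)\le e^{-u}\qquad(u\ge2).$$

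For $l\ge l_0=\lceil\log_2L\rceil$, take $2^{-l}$-nets of the bank of size at most $CN64^l$. Link each point of net $l+1$ to a nearest point of net $l$, and apply the last bound with $u=L+6l+C$. With probability at least $1-\alpha/2$, the increments of $S_k^2$ along every chain total at most
$$4\sum_{l\ge l_0}2^{-l}(L+6l+C)\le C.$$
By (4), with probability at least $1-\alpha/2$, the maximum of $S_k$ on net $l_0$ is at most $1+\sqrt{2(L+6\log L+C)}$. The nets are dense and $S_k$ is continuous in this metric, so
$$\mathbb P\big(S>\sqrt{2L}+C_0\big)\le\alpha\tag{5}$$
for an absolute $C_0$. For $K$ arbitrary kernels, (5) with $N=K$ follows directly from (4).

**Stopping rule.** For $r\ge1$, let $y_r=\sqrt{2L}+C_0+2r$ and $n_r=\lceil4(y_r+r)^2/\Delta^2\rceil$. Reject after $n_r$ labelled points if $S>y_r$. Applying (5) at levels $\alpha2^{-r}$ shows that this test has level $\alpha$.

Under an alternative, Jensen's inequality gives $\mathbb ES\ge\sqrt{n_r}\,\Delta/2\ge y_r+r$. By bounded differences, stage $r$ fails with probability at most $e^{-r^2/2}$. The expected number of labelled points is therefore at most
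$$n_1+\sum_{r\ge1}(n_{r+1}-n_r)e^{-r^2/2}\le(8L+C\sqrt L)/\Delta^2.$$
Converting to pairs proves the theorem. □

### A.2. Proof of Lemma 3.2

Changing one $V_i$ changes $F$ by at most $Cb$, so Efron–Stein gives the variance bound.

Put $d=m-m^2$. Define $F_i$ like $F$, but keep only the first $i$ summands in the exponent and add $(n-i)(d(a)+d(a'))$. Then $F_n=F$ and $F_0=2\log\sum_ae^{nd(a)}$.

Let $\Gamma$ be the probability law on $B^2$ obtained by normalizing the terms of $F_{i-1}$. It is independent of $V_i$ and has the form
$$\Gamma(a,a')=g(a)g(a')\exp\Big(-\tfrac12\sum_{j<i}(V_j(a)-V_j(a'))^2\Big).$$
The Gaussian kernel is positive semidefinite, so the matrix $\Gamma$ is too. Hence $\operatorname{Cov}_\Gamma(f(a),f(a'))\ge0$ for every $f$. Since $\Gamma$ is symmetric, this gives
$$\operatorname{Var}_\Gamma\big(f(a)+f(a')\big)\ge\Gamma\big[(f(a)-f(a'))^2\big].\tag{6}$$

We have $F_i-F_{i-1}=\log\Gamma[e^R]$, where, with $f=V_i-m$,
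$$R=f(a)+f(a')+m(a)^2+m(a')^2-\tfrac12(V_i(a)-V_i(a'))^2.$$
Here $R=f(a)+f(a')+O(b^2)$ and $|f|\le2b$. A second-order Taylor expansion and (6) give
$$F_i-F_{i-1}\ge\Gamma[R]+\tfrac12\Gamma\big[(f(a)-f(a'))^2\big]-Cb^3.$$
Now average over $V_i$. The first two terms become
$$\Gamma\big[m(a)^2+m(a')^2-\tfrac12(m(a)-m(a'))^2\big]\ge0.$$
Summing over $i$ proves the lemma. □

### A.3. Proof of Proposition 3.4

Implied constants may depend on $\beta$. By Plünnecke–Ruzsa, both $\ell$ and $\log|B|$ equal $(1+o(1))\log K$. Put $b=s/\eta$. Then $0<w\le b=O(\Delta)$ and $nb^2=O(\ell)$. Eventually all betting factors are positive. Under the null $\mathbb EW_n=1$, and Markov's inequality gives the level.

**Step 1: the minimizer.** For each $x$, the function $a\mapsto c_a(x)$ is positive definite on $G$. Positive combinations, products and exponentials preserve this property. So $h$ is positive, even and positive definite. Put $H=\sum_ap(a)h(a)$.

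The gradient of the first term of (2) at $\nu$ is $-\log h$. By first-order optimality, $\nu$ minimizes $\sum\nu'\log(\nu'/(ph))$ over $\nu'\in\mathcal V$. Over all probability vectors, the unique minimizer is $ph/H$. This vector belongs to $\mathcal V$, because
$$\sum_ap(a)h(a)c_a(x)=\frac1{|A|}\sum_{y,y'\in A}h(y-y')c_{y-y'}(x)\ge0.$$
Therefore $\nu=ph/H$.

Write $\bar w=\widehat M[w]$, and let $\operatorname{Ent}$ denote Shannon entropy. Since $w\hat\nu\le s$,
$$\log H-ns\bar w\le\log H-n\widehat M[w^2\hat\nu]=\sum_a\nu(a)\log\frac{p(a)}{\nu(a)}\le\min\{\ell,\operatorname{Ent}\nu\}.\tag{7}$$
The last step uses $\sum p=|A|$ and $p\le1$. Also $p(0)=1$, so $\log H\ge\log h(0)\ge n\bar w^2$. Thus $n\bar w^2\le\ell+ns\bar w$, which with (7) yields
$$\bar w\le(1+\beta)\sqrt{\ell/n},\qquad0\le\log H\le3\ell.\tag{8}$$

**Step 2: the signal.** Rounding the phase of the true tone gives $a_*\in A_0$ such that, eventually,
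$$\mu_*:=\mathbb E[\epsilon c_{a_*}(U)]\ge\tfrac\Delta2\cos(\pi/q)\ge(1+3\beta)\sqrt{\ell/n}.$$
Condition on the pilot. Let $V_i(a)=\epsilon_iw(U_i)c_a(U_i)$, with mean $m(a)$, and let $\nu'=(\nu+\eta\delta_0)/(1+\eta)$. Since $\nu'$ is even,
$$\sum_a\nu'(a)\,w\,c_{a_*+a}=w\,\frac{\hat\nu+\eta}{1+\eta}\,c_{a_*}=\frac{s}{1+\eta}\,c_{a_*}.$$
Apply the Gibbs variational inequality to $\nu'$ shifted by $a_*$, which is supported on $B$. By concavity of entropy, (7) and (8),
$$\log\sum_{a\in B}e^{nm(a)}\ge\frac{\operatorname{Ent}\nu+ns\mu_*}{1+\eta}\ge\frac{\log H+2\beta^2\ell}{1+\eta}\ge\log H+\beta^2\ell.\tag{9}$$
Translation by $(0,q/2)$ preserves $B$ and reverses the sign of $m$. Since $|m|\le b<1$,
$$\sum_{a\in B}e^{n(m(a)-m(a)^2)}\ge\sum_{m(a)\ge0}e^{n(1-b)m(a)}\ge\Big(\tfrac12\sum_{a\in B}e^{nm(a)}\Big)^{1-b}.\tag{10}$$

**Step 3: the normalizer.** Fix $a_0\in A_0$. The map $(a,a')\mapsto(a-a',a_0-a')$ injects $A_0^2$ into $A^2$. Hence, for every $t\in G$,
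$$|A_0|\sum_{a\in A_0}h(t+a)\le\sum_{y,y'\in A}h(t+a_0+y-y')\le\sum_{y,y'\in A}h(y-y')=|A|H.$$
The second inequality is Cauchy–Schwarz for the positive definite function $h$.

Each point of a finite set $E$ lies in exactly $|A_0|$ translates $t+A_0$, all with $t\in E-A_0$. Summing over these translates gives
$$\sum_{a\in E}h(a)\le\frac{|E-A_0|\,|A|}{|A_0|^2}\,H.$$
Recall that $B=3A_0-2A_0$. For $E=B\pm B$, Plünnecke–Ruzsa bounds the right side by $\sigma^{13}H$. The equation $2a=0$ has two solutions in $G$, so $(a,a')\mapsto(a+a',a-a')$ is at most two-to-one. Thus
$$Z\le2\sigma^{26}H^2.\tag{11}$$

**Step 4: the wealth.** Let $\widetilde M$ be the empirical law of the $n$ fresh points. For $|u|,|u'|\le b\le1/4$,
$$\log(1+u+u')\ge u+u'-\tfrac12(u-u')^2-2uu'-Cb^3.$$
Moreover, $h(a+a')h(a-a')=\exp(2n\widehat M[w^2c_ac_{a'}])$. With $F$ as in Lemma 3.2, it follows that
$$\log W_n\ge F-\log Z-2\beta^2\ell D-Cnb^3,\tag{12}$$
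where
$$D=\sup_{\nu\in\mathcal V,\ a,a'\in B}\Big|(\widehat M-\widetilde M)\big[(\hat\nu+\eta)^{-2}c_ac_{a'}\big]\Big|.$$

The classes $\{\hat\nu\}$ and $\{c_ac_{a'}\}$ lie in convex hulls of $e^{O(\ell)}$ functions bounded by 1. On $n_0$ or more points, their Rademacher averages are therefore $O(\sqrt{\ell/n_0})=O(\sqrt\Delta)$. Contraction preserves this order under $y\mapsto(y+\eta)^{-2}$ on $[0,1]$. It also preserves it under products, by $4fg=(f+g)^2-(f-g)^2$. Both samples have the same law, so symmetrization gives $\mathbb ED=O(\sqrt\Delta)$.

Finally, $nb^3=o(\ell)$, and $\operatorname{Var}F=O(\ell)$ given the pilot. Lemma 3.2 and (8)–(12) yield
$$\log W_n\ge2(1-b)(\log H+\beta^2\ell)-2\log H-o_{\mathbb P}(\ell)=2\beta^2\ell-o_{\mathbb P}(\ell).$$
All error bounds depend only on $K,\sigma,\Delta,\beta$. Since $\ell\ge\log K$, the power tends to 1 uniformly. □

### A.4. Proof of Theorem 3.5

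Let $\Omega$ be the set of centres. Fix $\beta\in(0,1/4]$ and put $\Delta'=(1-2\beta)\Delta$. Take $n_0$ and $n$ from Section 3.2 with $\Delta'$ in place of $\Delta$, so that $n\Delta^2\ge4\log K$. Norms below are in $L^2$ of $\xi\sim\mathcal N(0,\rho^2)$. Under an alternative, (1) gives a centre $\omega_*$ such that $f(\xi)=|\varphi(\omega_*+\xi)|$ has $\|f\|\ge\Delta$. We run two tests on the same data.

**Tall peaks.** Let $\hat\varphi(\omega)=\frac2n\sum_i\epsilon_ie^{i\omega U_i}$. Reject if
$$\max_{\omega\in\Omega}\big\|(|\hat\varphi(\omega+\xi)|-4\Delta)_+\big\|\ge\beta\Delta/2.$$
Under the null, Hoeffding's inequality gives $\mathbb P(|\hat\varphi(\omega)|>y)\le4e^{-ny^2/16}$. Each squared norm therefore has mean at most $64K^{-4}/n$, and the level is $O(K^{-3})$. Under any alternative,
$$\mathbb E\|(\hat\varphi-\varphi)(\omega_*+\xi)\|^2\le4/n=o(\Delta^2).$$
So the power tends to 1 if $\|(f-4\Delta)_+\|\ge\beta\Delta$.

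**Random shifts.** Otherwise $\|\min(f,4\Delta)\|\ge(1-\beta)\Delta$. Then
$$(1-\beta)^2\le(1-2\beta)^2+16\,\mathbb P(f\ge\Delta'),$$
so $\mathbb P(f\ge\Delta')\ge\beta/16$. Draw $\lceil\log K\rceil$ independent shifts $\xi$, and apply Proposition 3.4 to each set $\Omega+\xi$. Shifting preserves $\sigma$. With probability tending to 1, some shift has $f(\xi)\ge\Delta'$ and its test rejects.

**Combining.** The total level is at most $\lceil\log K\rceil K^{-\beta^2}+O(K^{-3})$, which is eventually below $\alpha/2$. If neither test rejects, start the test of Theorem 3.1 at level $\alpha/2$ on fresh data. Under any alternative this happens with probability $o(1)$, and it then costs $O(\log K/\Delta^2)$ pairs in expectation. Hence
$$T^*\le\Big(\frac{2(1+4\beta)^2}{(1-2\beta)^2}+o(1)\Big)\frac{\log K}{\Delta^2}.$$
Let $\beta\downarrow0$. □

### A.5. Proofs of Lemma 4.1 and Theorem 4.2

**Proof of Lemma 4.1.** Put
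$$t=\Big\lfloor\frac{L-2L^{3/4}}{v(1+\gamma^2)}\Big\rfloor,\qquad\Lambda=e^{L-L^{3/4}}.$$
Let $R_j$ be the likelihood ratio of $t$ pairs under alternative $j$ against $M\otimes M$. Chebyshev's inequality gives $\mathbb P_j(R_j>\Lambda)\le8/\sqrt L$. For $j\ne l$,
$$\mathbb E_0R_jR_l=(1+M[\theta_j\theta_l])^{2t}\le e^{2L/N}.$$
Thus $\bar R=J^{-1}\sum_jR_j\mathbf 1\{R_j\le\Lambda\}$ satisfies $\mathbb E_0\bar R^2\le\Lambda/J+e^{2L/N}$. By Cauchy–Schwarz,
$$\frac1J\sum_j\mathbb P_j(\tau\le t)\le\frac8{\sqrt L}+\sqrt{\frac NJe^{-L^{3/4}}+\alpha^{1-2/N}N^{2/N}}=\sqrt\alpha+o(1).$$
Now use $\mathbb E_j\tau\ge(t+1)\mathbb P_j(\tau>t)$. □

**Thinning.** Take a resolved set of $N$ bands, with $N$ large. Rescale the line so that the smallest gap between centres is 1. All widths are then at most 1. Index the bands $0,\dots,N-1$ by increasing centre, and keep the positive multiples of $g=\lceil2\log N\rceil$. This leaves $J\ge N/(5\log N)$ centres $\omega_1<\dots<\omega_J$. They are at least $g$, and at least $g$ apart.

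**All banks.** Take $M=\mathcal N(0,1/g)$ and $\theta_j(x)=\gamma\sin(\omega_jx)$. Then
$$M[\theta_j\theta_l]=\tfrac{\gamma^2}2\Big(e^{-(\omega_j-\omega_l)^2/(2g)}-e^{-(\omega_j+\omega_l)^2/(2g)}\Big),$$
so Lemma 4.1 applies with $v=\gamma^2/2$. By (1) and $e^{-\rho^2x^2/2}\ge1-x^2/2$, the matched MMD is at least $\gamma(1-e^{-2g}-1/g)$. Choosing $\gamma=(1+o(1))\Delta$ gives $\kappa=2$.

**Octave-spaced banks.** Now $\omega_{j+1}\ge2^g\omega_j$. For $e\in\{\pm1\}^J$, start at $x_0=0$ and choose $x_j$ within $\pi/\omega_j$ of $x_{j-1}$ so that $\sin(\omega_jx_j)=e_j$. The final point $x(e)=x_J$ satisfies
$$|x(e)|\le2\pi/g,\qquad e_j\sin(\omega_jx(e))\ge1-2\pi2^{-g}\quad\text{for all }j.$$
In particular, these $2^J$ points are distinct. Let $M$ be uniform on them, and set $\theta_j(x(e))=\gamma e_j$. The $\theta_j$ are centred and orthogonal, with $v=\gamma^2$. By (1), the matched MMD is at least $2\gamma(1-o(1))$. Choosing $\gamma=(1+o(1))\Delta/2$ gives $\kappa=4$.

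**The bound $cL/\Delta^2$.** The above proves it when $N$ exceeds an absolute constant. Finite sub-banks then handle $N=\infty$. For bounded $N$, pick any band and a point $z$ with $k(0,z)\le1/2$. In (3), let $M$ be uniform on $\{0,z\}$ and let $\theta=\pm\Delta$. The MMD is at least $\Delta$, and the Kullback–Leibler divergence per pair is at most $2\Delta^2$. Wald's inequality $\mathrm{KL}\cdot\mathbb E\tau\ge\log(1/\alpha)$ completes the proof. □

### A.6. Proof of Proposition 4.4

Let $r=\lfloor\sqrt K\rfloor$. Some block of $r$ consecutive indices has prior mass at most $1/r$. Let $j$ be a middle index of that block. In (3), take $M=\mathcal N(0,4^{-j})$ and $\theta(x)=3\Delta\sin(2^jx)$. The divergence per pair is at most $6\Delta^2$. By (1), the $j$th MMD is at least $3\Delta(1-e^{-1})/\sqrt2\ge\Delta$.

For this alternative,
$$|\varphi(2^jy)|=3\Delta\big|e^{-(y-1)^2/2}-e^{-(y+1)^2/2}\big|.$$
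This function of $y$ is at most $C|y|$, and its square has integral at most $C$. For band $i$, formula (1) averages its square over $y\sim\mathcal N(2^{i-j},4^{i-j}/\lambda^2)$. Bounding the second moment of $y$ when $i<j$, and its density when $i>j$, gives $\mathrm{MMD}_i^2\le C\lambda2^{-|i-j|}$. Every band outside the block thus has MMD at most $\zeta=C\sqrt\lambda\,2^{-r/4}$.

Put $t=\lfloor\log r/(48\Delta^2)\rfloor$. To reject by time $t$, either the inside or the outside part of the mixture must reach $1/(2\alpha)$.

Under the alternative, the outside part, discounted by $1+\zeta$ per step, is a nonnegative supermartingale. By Ville's inequality it reaches $1/(2\alpha)$ by time $t$ with probability at most $2\alpha e^{\zeta t}$, which is at most $1/3$ for large $K$.

The inside part reaches $1/(2\alpha)$ with null probability at most $2\alpha/r\le1/r$. By data processing, it does so by time $t$ under the alternative with probability at most $(6t\Delta^2+\log2)/\log r$, which is at most $1/6$ for large $K$.

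Therefore $\mathbb E\tau\ge(t+1)/2\ge c\log K/\Delta^2$. □
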